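# Change-Point Detection in Dynamic Networks from an Adaptive Sample of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large dynamic networks are often observed by querying a few nodes and following their links. We find the smallest change that can be detected from $N$ of the $n$ nodes, chosen adaptively in $K$ waves. Links are independent and may be missing. The matrices of observed connection probabilities are unknown and of any rank, with expected degrees at most $\omega\ge2$ and entries $O(\omega/n)$. For a change at time $\tau$ among $T\le n$ snapshots, put $d=\omega\min(\tau,T-\tau)$. If $d^2\le nN$, the minimax separation in operator norm, optimized over all sampling designs, is, up to logarithmic factors,
$$\omega\min\Big\{1,\ \min_{1\le k\le K}\Big(\frac{n}{Nd^2\min(N,d^{k-1})}\Big)^{1/(4k)}\Big\}.$$
For fixed $\omega$ and $T$, unrestricted waves and $N=n^\gamma$ with $1/2<\gamma<1$, we obtain the exact limit $\{\omega(\tau^{1-s}+(T-\tau)^{1-s})\}^{1/s}$, where $s=4\gamma/(1+2\gamma)$. Above this limit the change-point is located exactly.

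## 1 Introduction

Communication and social networks are frequently too large to be recorded in full. An analyst asks for the contact histories of some individuals, then for those of some of their contacts, and so on. This is known as crawling or snowball sampling (Goodman, 1961). Most links remain missing, but the analyst has a say in which ones.

Enikeeva and Klopp (2021) asked for the detection boundary of a change in a dynamic network with missing links, and named the subsampling of huge networks as a motivation. They found the boundary when links go missing independently of each other and of the network. This leaves the choice of the sample open. Given a budget, which part of the network should be observed, and how small a change can then be detected?

We answer this question for node queries. The optimal design exploits a feature of snowball samples that is usually seen as a defect: they remember where they started (Rohe, 2019). When links are weighted as in a CUSUM statistic, the crawl performs a sparse power iteration on the jump matrix.

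### 1.1 Contributions and comparison with previous results

For fully observed networks, Ghoshdastidar et al. (2020) gave minimax rates for two-sample testing. Wang, Yu and Rinaldo (2021) studied change-point localization, and Fan et al. (2025) studied sparse changes. In our notation, the rate of Enikeeva and Klopp (2021) is $\sqrt{\omega/\min(\tau,T-\tau)}$ when degrees are at least polylogarithmic. These works take the observation scheme as given.

Query budgets have been studied for static networks, in community recovery (Yun and Proutière, 2014; Basu et al., 2026) and in subgraph detection (Huleihel, 2026). Property testing in bounded-degree graphs is closer to our problem. Goldreich and Ron (2002) proved that testing expansion needs $\Omega(\sqrt n)$ queries. Chiplunkar et al. (2018) showed that detecting a hidden bipartition from edge parities with noise $\epsilon$ takes $n^{1/2+\Theta(\epsilon)}$ queries. A recent preprint of Wan and Xu (2026) announces a threshold connected with noise and the $\sqrt n$ scale. We have not seen its full text. It may overlap with the most special case of Theorem 2, two symmetric communities with a change in the middle, for which we claim no priority.

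Under the assumptions of Section 2, our contributions are the following.

1. We determine the minimax rate, up to logarithms, jointly in the degree, the budget and the number of waves, provided $d^2\le nN$ (Theorem 1). The null hypothesis is nonparametric and the degrees may grow polynomially. The case $N=n$ gives back the rate of Enikeeva and Klopp.
2. For fixed $\omega$ and $T$ we find the exact boundary (Theorem 2). It is governed by an $\ell_s$ norm of the CUSUM weights with $1<s<4/3$, whereas the usual change-point energy corresponds to $s=2$.
3. In the same regime we locate the change exactly at no further cost (Proposition 3).
4. We prove a moment inequality for likelihood ratios under arbitrary adaptive designs (Lemma 7). It reduces the lower bounds to counting cycles.

Several ingredients are borrowed. Collision statistics come from distribution testing (Batu et al., 2013), and sums over self-avoiding paths from community detection (Massoulié, 2014; Hopkins and Steurer, 2017). Stopping a path when its weight is small follows Andersen, Chung and Lang (2006). Deleting the diagonal of a Gram matrix follows Florescu and Perkins (2016). Our prior is of the Rademacher type used by Enikeeva and Klopp, and Chiplunkar et al. also use Fourier analysis over cycles.

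Section 2 describes the model and Section 3 states the results. The proofs are in the appendices.

### 1.2 Notation

For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_\infty$ the largest absolute entry and $\|\cdot\|_{1,\infty}$ the largest absolute column sum. For a vector, $\|\cdot\|$ is the Euclidean norm. The symbol $\odot$ denotes the entrywise product, $\mathbf 1_A$ the indicator vector of $A$, and $e_i$ the $i$th basis vector.

We write $a\lesssim b$ if $a\le b\log^cn$ for large $n$. The exponent $c$ never depends on the constant $C$ of Theorem 1. "With high probability" (w.h.p.) means with probability tending to one, uniformly over designs and over the parameters not declared fixed.

## 2 Modeling adaptively sampled networks with missing links

At each time $t=1,\dots,T$, the nodes $i<j$ of $[n]$ are linked with probability $\Theta^t_{ij}$, and a link is recorded with probability $\Pi_{ij}$. All these events are independent. The recorded adjacency matrices $Y^t$ therefore have independent Bernoulli entries above the diagonal, with means $P^t=\Pi\odot\Theta^t$. Neither $\Pi$ nor $\Theta^t$ is known.

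Fix a constant $L\ge2$, and let $2\le\omega\le n$ and $2\le T\le n$. We assume that every $P^t$ belongs to
$$\mathcal S=\big\{P\in[0,1]^{n\times n}:\ P=P^{\top},\ \operatorname{diag}P=0,\ \|P\|_{1,\infty}\le\omega,\ \|P\|_\infty\le L\omega/n\big\}.$$
The values $\omega$ and $L$ are known. The class of Enikeeva and Klopp has no bound on the entries. Some such bound is needed here, since a large change could otherwise be confined to about $\omega$ nodes that a small sample never meets.

**Definition 1.** A *query* of node $i$ reveals $Y^t_{ij}$ for all $j$ and $t$. An *$(N,K)$-design* queries sets of nodes $Q_1,\dots,Q_K$, called waves, of total size at most $N\le n$. Each wave may depend on the earlier answers and on external randomness.

The case $K=1$ is non-adaptive sampling, and $K=N$ puts no restriction on adaptivity.

## 3 Change-point detection problem

Under $\mathrm H_0$ we have $P^1=\dots=P^T$. Under the alternative, $P^t$ is constant on $t\le\tau$ and on $t>\tau$, with jump
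$$\Delta=P^{\tau+1}-P^\tau=\Pi\odot(\Theta^{\tau+1}-\Theta^\tau).$$
Note that $\|\Delta\|\le2\omega$.

### 3.1 The CUSUM crawl

A *path* is a sequence $p=(i_0,t_1,i_1,\dots,t_\ell,i_\ell)$ of distinct nodes joined by times. Its *word* is $(t_1,\dots,t_\ell)$. It is *open* if $Y^{t_j}_{i_{j-1}i_j}=1$ for all $j$. The crawl has four parameters:

- a set of times with real weights $w_t$, extended to words and paths by $w(p)=\prod_jw_{t_j}$;
- a finite *stopping set* $\mathcal L$ of nonempty words over these times, such that every infinite word has exactly one prefix in $\mathcal L$;
- a retention probability $\pi\in(0,1]$;
- a number $n_0$ of seeds.

Let $\eta=\log^{-2}n$. Put each node independently into $H$, $J$ or $I$, with probabilities $\eta$, $\eta$ and $1-2\eta$. Draw a uniform set $O$ of $n_0$ seeds. Declare each path of positive length *retained* with probability $\pi$, independently, tossing these coins only when needed.

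A *route* is an open path whose word lies in $\mathcal L$, whose last node lies in $H$, whose other nodes lie in $I$, and whose initial segments of positive length are all retained. We find the routes starting in $O$ by extending them one link per wave, and we also query their endpoints. This takes $\ell_*+1$ waves, where $\ell_*$ is the largest length in $\mathcal L$. Define
$$f_{o,\ell}=\frac1{c_\ell}\sum_{\text{routes }p\text{ of length }\ell\text{ from }o}w(p)\,e_{i_\ell},\qquad c_\ell=\eta\{\pi(1-2\eta)\}^\ell .$$

The links between $H$ and $J$ have not been used so far, and they serve for testing. A *contrast of size $h$* is a matrix $D$ equal to the sum of $h$ snapshots minus the sum of $h$ other snapshots. For a family $\mathcal F$ of the vectors above, put $M=\sum_{f\in\mathcal F}ff^\top$ and
$$U=\sum_{j\in J}\sum_{i\ne i'}M_{ii'}D_{ij}D_{i'j},\qquad \widehat\sigma^2=2\sum_{j\in J}\sum_{i\ne i'}M_{ii'}^2D_{ij}^2D_{i'j}^2 .$$
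The test is $\psi(\mathcal F,D)=\mathbf 1\{U>\widehat\sigma\log^2n\}$.

### 3.2 Definitions from minimax testing theory

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$.

**Definition 2.** The *detection boundary* $\mathcal R^*_\tau(N,K)$ is the infimum of the numbers $r$ for which some $(N,K)$-design and some test have type I error at most $\alpha$ over $\mathrm H_0$, and type II error at most $\beta$ over all changes at $\tau$ with $\|\Delta\|\ge r$.

The alternative is empty for $r>2\omega$, so $\mathcal R^*_\tau\le2\omega$. The definition lets the procedure know $\tau$, but our procedures do not use it.

### 3.3 Detection with a given budget and number of waves

Put $d=\omega\min(\tau,T-\tau)$ and
$$\delta_k=\Big(\frac{n}{Nd^2\min(N,d^{k-1})}\Big)^{1/(4k)},\qquad \varphi=\omega\min\{1,\delta_1,\dots,\delta_K\}.$$

**Theorem 1.** There is a constant $C$ such that, for all large $n$ and all parameters of Section 2 with $d^2\le nN$,
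$$\varphi\,\log^{-C}n\ \le\ \mathcal R^*_\tau(N,K)\ \le\ \varphi\,\log^Cn .$$
The upper bound is attained in polynomial time by a procedure that does not depend on $\tau$ and whose errors tend to zero. The lower bound holds without the condition $d^2\le nN$.

The proof is in Appendices A.3 and B.3. The term $\delta_k$ corresponds to growing trees for $k$ waves and counting signed cycles of length $2k$. The condition $d^2\le nN$ is automatic when $d\le\sqrt n$.

**Remark 1.** One wave gives $\omega\delta_1=(n/N)^{1/4}\sqrt{\omega/\min(\tau,T-\tau)}$. If one instead keeps each link independently with probability $N/n$, the rate of Enikeeva and Klopp, where it applies, has the larger factor $(n/N)^{1/2}$.

**Remark 2.** If $Nd\ge n$, then $\delta_k^{-4}\le d(Nd/n)^{1/k}\le\delta_1^{-4}$. If $d^2\ge n$ and $k\ge2$, then $\delta_k^{-4}\le(N^2d^2/n)^{1/2}\le\delta_1^{-4}$. In these two cases the rate does not depend on $K$. Otherwise
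$$\delta_k=d^{-1/4}\Big(\frac n{Nd}\Big)^{1/(4k)}\quad\text{as long as }d^{k-1}\le N,$$
so each wave takes a higher root of the price of subsampling. Waves beyond $2+\log_dN$ do not change $\varphi$.

**Example.** Let $d=n^{1/5}$ and $N=n^{3/5}$. For $K=1,2,3,4$ the ratio $\varphi/\omega$ equals $1$, $n^{-1/40}$, $n^{-1/30}$ and $n^{-3/80}$. Further waves do not improve it.

### 3.4 The exact boundary for bounded degrees

When $d$ is bounded, the logarithms in Theorem 1 hide the whole answer. Define
$$r_s(\tau)=\big\{\omega\big(\tau^{1-s}+(T-\tau)^{1-s}\big)\big\}^{1/s}.$$
This is the value of $r$ for which the CUSUM weights
$$w_t=-\frac1{\tau r}\quad(t\le\tau),\qquad w_t=\frac1{(T-\tau)r}\quad(t>\tau)\tag{1}$$
satisfy $\omega\sum_t|w_t|^s=1$. In that case $|w_t|<1$, so $r_s$ is continuous and strictly decreasing in $s$.

**Theorem 2.** Fix $\omega\ge2$, $T$, $\tau$ and $\gamma\in(1/2,1)$. Let $N=\lfloor n^\gamma\rfloor$ and $s_\gamma=4\gamma/(1+2\gamma)$. Then
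$$\lim_{n\to\infty}\mathcal R^*_\tau(N,N)=r_{s_\gamma}(\tau).$$

The upper bound follows from Proposition 3 below. The lower bound is proved in Appendix B.4.

**Remark 3.** The expression $r_2(\tau)=\sqrt{\omega T/(\tau(T-\tau))}$ is the rate of Enikeeva and Klopp. As $\gamma\uparrow1$, the boundary decreases only to $r_{4/3}(\tau)>r_2(\tau)$. Thus, at any fixed separation below $r_{4/3}(\tau)$, detection needs $n^{1-o(1)}$ queries.

### 3.5 Change-point localization

**Proposition 3.** Fix $\omega\ge2$, $T$, $\gamma\in(1/2,1)$ and $\epsilon>0$. There is a polynomial-time procedure with at most $n^\gamma$ queries and $O(\log n)$ waves that returns a set of times. W.h.p. this set is empty under $\mathrm H_0$, and equals $\{\tau\}$ under any change at $\tau$ with $\|\Delta\|\ge(1+\epsilon)r_{s_\gamma}(\tau)$.

The proof is in Appendix A.4.

## Appendix A. Upper bound results

Under an alternative with $\|\Delta\|\ge r=\lambda\omega$, choose $\phi$ and $\mu$ with $\Delta\phi=\mu\phi$, $|\mu|\ge r$ and $\|\phi\|^2=n$. The bound on the entries gives $\|\phi\|_\infty\le L/\lambda$. If a set $A$ contains each node independently with probability $a$, Hoeffding's inequality gives, w.h.p.,
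$$\|\Delta(\mathbf 1_A\odot\phi)-a\mu\phi\|_\infty\lesssim\omega/\sqrt n.\tag{2}$$

### A.1 Moments of the crawl

Let $\bar{\mathcal L}$ be the set of nonempty prefixes of words of $\mathcal L$, including these words. Define
$$\Lambda=\max_{u\in\bar{\mathcal L}\cup\{\emptyset\}}\sum_{u':\,uu'\in\mathcal L}|w(u')|\omega^{|u'|},\qquad V_0=\sum_{u\in\mathcal L}w(u)^2\Big(\frac\omega\pi\Big)^{|u|},\qquad V=\sum_{u\in\bar{\mathcal L}}w(u)^2\Big(\frac\omega\pi\Big)^{|u|}.$$
Put $\mathcal E=\Lambda^2/(\lambda^2n)$ and $X_o=\sum_\ell(r/\mu)^\ell\langle\phi,f_{o,\ell}\rangle$.

**Lemma 4.** Suppose that $\sum_tw_tP^t=\Delta/r$, $\ell_*=O(\log n)$ and $\mathcal E\le1$. For fixed nodes $o\ne o'$,
$$\mathbb E\sum_\ell\|f_{o,\ell}\|_1\le\Lambda,\qquad\mathbb E\|f_{o,\ell}\|^2\lesssim V_0+(1+V)\frac{\Lambda^2}n,\qquad\mathbb E|\langle f_{o,\ell},f_{o',\ell}\rangle|\lesssim\frac{\Lambda^2}n,$$
$$\mathbb E(X_o-\phi_o)^2-3\eta\phi_o^2\lesssim V+\mathcal E,\qquad|\mathbb E(X_o-\phi_o)(X_{o'}-\phi_{o'})|\lesssim\mathcal E .$$

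*Proof.* For a word $u$, put $a(u)=(r/\mu)^{|u|}w(u)$ and $P^u=P^{t_1}\cdots P^{t_\ell}$. Since $\sum_ta(t)P^t\phi=\phi$, backward induction gives, for every prefix $u$,
$$\sum_{u':\,uu'\in\mathcal L}a(u')P^{u'}\phi=\phi.\tag{3}$$

A *walk* is a path whose nodes need not be distinct. Let $P(p)$ be the product of the probabilities along a walk $p$. We use the following fact.

$(\ast)$ The walks with a given start and a given word $u$ have total $P(p)$ at most $\omega^{|u|}$. Those that step into a given set of $O(\log n)$ nodes, or revisit a node, have total $\lesssim\omega^{|u|}/n$.

Indeed, a free step contributes at most $\omega$, and a step to a prescribed node at most $L\omega/n$.

Let $\chi_p$ indicate that $p$ is a route, so that $\mathbb E\chi_p=c_\ell P(p)$ when its word is in $\mathcal L$. The first bound follows. By (3) and $(\ast)$,
$$|\mathbb EX_o-\phi_o|\lesssim\Lambda/(\lambda n).\tag{4}$$

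*Tangled pairs.* Call two paths *tangled* if they share a node outside their maximal common initial segment. Give the pair $(p,p')$ the weight $|w(p)w(p')|\,\mathbb E[\chi_p\chi_{p'}]/(c_\ell c_{\ell'})$.

Suppose both paths start at $o$ and their common segment has length $j$. The shared coins contribute $\pi^{-j}$ to the weight, and the partition into $H,J,I$ contributes at most $2/\eta$. Fix $p$, $j$ and the word of $p'$. After the common segment, $p'$ enters $p$ some number $m\ge1$ of times through a link not in $p$. Each entry contributes $O(\ell_*\omega/n)$ and has at most $\ell_*$ possible positions. It is followed by a possibly empty run along $p$, for which there are $O(\ell_*)$ choices. Since $\omega\ge1$, the conditional probabilities that $p'$ is open sum to at most
$$\omega^{\ell'-j}\sum_{m\ge1}O(\ell_*^3/n)^m\lesssim\omega^{\ell'-j}/n .$$
Summing over the common segment and the two continuations, the tangled pairs have total weight $\lesssim(1+V)\Lambda^2/n$.

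For paths from $o\ne o'$, the same count gives total weight $\lesssim\Lambda^2/n$. If $p$ passes through $o'$, then $p'$ may begin with a run along $p$, and the factor $1/n$ comes from applying $(\ast)$ to $p$.

Two paths with the same endpoint are equal or tangled, and equal pairs have total weight $\lesssim V_0$. This proves the second and third bounds.

*Other pairs.* Equal pairs contribute $\lesssim V_0$ to $\mathbb EX_o^2$, because $P^u(\phi\odot\phi)\le L\omega^{|u|}$ entrywise for nonempty $u$.

The remaining untangled pairs from $o$ split at a node $i$ after a common segment $p_0$ of length $j$. Both paths continue, since no word of $\mathcal L$ is a prefix of another. For these pairs,
$$\frac{\mathbb E\chi_p\chi_{p'}}{c_\ell c_{\ell'}}=\frac{P(p_0)P(p\setminus p_0)P(p'\setminus p_0)}{\pi^j(1-2\eta)^{j+1}}.$$
Replace the two continuations by arbitrary walks. By (3), their signed sum becomes $\phi_i^2$, and by $(\ast)$ the error is $\lesssim\mathcal E$. Hence $j=0$ contributes $\phi_o^2/(1-2\eta)$ up to an error $\lesssim\mathcal E$, and the terms $j\ge1$ contribute $\lesssim V$.

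For $o\ne o'$, untangled paths are disjoint and their indicators are independent. The same replacement gives $\phi_o\phi_{o'}$ up to an error $\lesssim\mathcal E$. Adding the tangled pairs and using (4) proves the last two bounds. ∎

### A.2 The two tests

Call a vector $f$ *regular* if $\|f\|_1\le\lambda n^{1/3}|\langle\phi,f\rangle|$.

**Lemma 5.** Let $D$ be a contrast of size $h$, and let $d=\omega h$. Let $\mathcal F$ be chosen without using the links between $H$ and $J$.

(i) If the snapshots in $D$ have the same law, then $\mathbb P(\psi=1)\le n^{-3}$ for large $n$.

(ii) If $\mathbb ED=h\Delta$ and $d\le n$, then w.h.p. $\psi=1$ whenever
$$\lambda^2\sum_{f\in\mathcal F\text{ regular}}\langle\phi,f\rangle^2>\Big(\frac{\sqrt n}d\|M\|_F+\operatorname{tr}M\Big)\log^7n.\tag{5}$$

*Proof.* Condition on everything except the links between $H$ and $J$.

(i) The variables $D_{ij}$ are independent and symmetric. Given their absolute values, $U$ is a Rademacher chaos of degree two with variance $\widehat\sigma^2$. Bonami's inequality (Appendix C) with $q=\log n$ bounds the probability of rejection by $(\log n)^{-\log n}$.

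(ii) Put $\mathcal A=h^2\sum_f\|\mathbf 1_J\odot\Delta f\|^2$. On the event (2) for $J$, every regular $f$ satisfies
$$\sqrt n\,\|\mathbf 1_J\odot\Delta f\|\ge|\langle\Delta(\mathbf 1_J\odot\phi),f\rangle|\ge\tfrac12\eta r|\langle\phi,f\rangle| .$$
So (5) implies
$$\mathcal A\ge\tfrac14\Big(\frac{d\|M\|_F}{\sqrt n}+\frac{d^2\operatorname{tr}M}n\Big)\log^3n .$$
We have $|\mathbb ED_{ij}|\le Ld/n$ and $\mathbb ED_{ij}^2=O(d/n)$. Therefore
$$\mathbb EU\ge\mathcal A-L^2d^2\operatorname{tr}M/n,\qquad\mathbb E\widehat\sigma^2=O(d^2\|M\|_F^2/n).$$
The part of $U$ that is quadratic in $D-\mathbb ED$ has variance $O(d^2\|M\|_F^2/n)$. Using $M^2\preceq\|M\|_FM$, the linear part has variance at most $O(d/n)\,(\|M\|_F\mathcal A+d^2\|M\|_F^2/n)$. By Chebyshev's and Markov's inequalities, $U\ge\mathcal A/2>\widehat\sigma\log^2n$ w.h.p. ∎

For a single wave, let $Q$ contain each node independently with probability $N/(2n)$, and accept $\mathrm H_0$ without querying if $|Q|>3N/4$. Let $D_Q$ be the $Q\times Q^c$ block of $D$. Let $\mathsf G$ be $D_QD_Q^\top$ with its diagonal set to zero.

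**Lemma 6.** Let $D$ be a contrast of size $h$, and let $d=\omega h$ and $\nu=d\sqrt{N/n}$. Suppose that $1\le\nu\le N$. There is a constant $c_0$ such that the test $\mathbf 1\{\|\mathsf G\|>\nu\log^{c_0}n\}$ has type I error $O(n^{-2})$. For $C$ large enough, it rejects w.h.p. when $\mathbb ED=h\Delta$ and $\lambda^2\nu\ge\log^{2C}n$.

*Proof.* Note that $\nu\le N$ implies $d\le n$. Given $Q$, write $D_Q=\bar D+\xi$ with $\xi$ centered. The entries of $\xi$ are independent, with variances at most $2Ld/n$.

For each column $\xi_j$, let $\mathsf X_j$ be $\xi_j\xi_j^\top$ with its diagonal set to zero. These matrices are independent and centered. Each $\mathbb E\mathsf X_j^2$ is diagonal, and $\|\sum_j\mathbb E\mathsf X_j^2\|=O(\nu^2)$. By Chernoff's bound, with probability at least $1-n^{-20}$,
$$\|\mathsf X_j\|\le\|\xi_j\|_\infty\|\xi_j\|_1\lesssim1+Nd/n\le2\nu .$$
Always $\|\mathsf X_j\|\le4n^3$, so truncating on this event has a negligible effect on the means. The matrix Bernstein inequality gives $\|\sum_j\mathsf X_j\|\le\nu\log^{c_0}n$ with probability $1-O(n^{-2})$, under either hypothesis.

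Under the alternative, $\lambda^2N\ge\log^{2C}n$. Chebyshev's inequality gives $|Q|\le3N/4$ and $\|\mathbf 1_Q\odot\phi\|^2\ge N/4$ w.h.p. Applying (2) to $Q^c$, we obtain $\|\bar D\|^2\ge c\lambda^2\nu^2\ge c\nu\log^{2C}n$ for a constant $c>0$.

Let $y$ be a top left unit singular vector of $\bar D$. Each row of $\bar D$ has squared norm at most $L^2d^2/n\le L^2\nu$. Hence
$$y^\top\mathsf Gy\ge\|\bar D\|^2-L^2\nu-\nu\log^{c_0}n+2\sum_{i,j}y_i\xi_{ij}\{(\bar D^\top y)_j-y_i\bar D_{ij}\}.$$
The last sum is centered with variance $O(\|\bar D\|^2+\nu)$, which proves the claim. ∎

### A.3 Proof of the upper bound in Theorem 1

*Step 1. The procedure.* Put $\Upsilon=\log^Cn$. For each power of two $h\le T/2$ with $(\omega h)^2\le nN$, let $D$ be the sum of the last $h$ snapshots minus the sum of the first $h$.

One such $h$ satisfies $h\le\min(\tau,T-\tau)<2h$, and then $\mathbb ED=h\Delta$. Replacing $d$ by $\omega h$ changes each $\delta_k$ by a factor of at most $\sqrt2$, which is absorbed by increasing $C$. So from now on $d=\omega h$.

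Let $k$ be the smallest minimizer of $\delta_k$ over $k\le K$, and set $\lambda=\Upsilon\delta_k$. Skip this $h$ if $\lambda>2$, since the alternative is then empty. If $k=1$, then $\delta_1^2=1/\nu$ and Lemma 6 applies. A single set $Q$ serves for all $h$.

Suppose that $k\ge2$. By Remark 2, we have $Nd\le n$, $d\le\sqrt n$ and $k=O(\log n)$. Put $N'=N/\log^5n$. For each power of two $n_0\ge1$ in $[N'/d^{k-1},N']$, run a crawl with the following parameters:

- $w_t=\pm1/(hr)$ on the times of $D$, with the signs of $D$;
- $\mathcal L$ equal to the set of all words of length $k-1$;
- $\pi$ defined by $(2\pi d)^{k-1}=N'/n_0$.

This takes $k$ waves. The expected number of seeds and partial routes is at most $kN'$. Abandon a crawl if this number exceeds $N/\log^3n$, which has probability $o(1)$. There are $O(\log^2n)$ crawls, run in parallel, so the budget is respected.

Write $f_o=f_{o,k-1}$. Discard $f_o$ if $\|f_o\|^2>V_0\log^{c_1}n$, where $c_1$ is a large constant independent of $C$. Apply $\psi$ to each remaining vector and to the family of all of them. Reject if any test rejects. By Lemmas 5 and 6, the type I error tends to zero.

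*Step 2. Choice of scale.* Since $\|\phi\|^2=n$, there is a $z\in[1/2,L^2/\lambda^2]$ such that $S_z=\{i:z\le\phi_i^2<2z\}$ has at least $cn/(z\log n)$ elements.

Let $n_0$ be the smallest power of two that is at least $\max(N'/d^{k-1},\,z\log^3n)$. We are in *case A* if the first term is the larger, and in *case B* otherwise. Since $\delta_k^2\ge\delta_k^{2k}\ge1/N$, we have $z\le L^2N/\Upsilon^2$. Hence $n_0\le N'$, and this crawl is among those that were run.

For this crawl,
$$\Lambda=(2/\lambda)^{k-1},\qquad V_0=\Lambda^2n_0/N',\qquad V=\sum_{j=1}^{k-1}V_0^{j/(k-1)} .$$
From $Nd\le n$ we get $\delta_k^{-k}\le n^{1/4}$, so $\Lambda\le\lambda n^{1/4}$ and $\mathcal E\le n^{-1/2}$. Substituting the definition of $\delta_k$ gives
$$V_0\lesssim\Big(\frac2\Upsilon\Big)^{2k}\frac{\lambda^2d}{\sqrt n}\times\begin{cases}\sqrt{n_0}&\text{in case A},\\ z&\text{in case B}.\end{cases}\tag{6}$$
In case A we also have $d^2n_0\le2Nd\le2n$. So in both cases, for large $C$, $V_0\le z\Upsilon^{-k}$ and $V\le2kz/\Upsilon$. Since $z\le n_0$, it follows that $(1+V)\Lambda^2/n=O(V_0)$.

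*Step 3. Power.* By Lemma 4, a seed in $S_z$ is *good* with probability $1-o(1)$, meaning that $f_o$ is kept, is regular, and satisfies $\langle\phi,f_o\rangle^2\ge z/4$. The number of seeds in $S_z$ is hypergeometric with mean tending to infinity. Applying Markov's inequality to the number of those that are not good, we obtain w.h.p. at least $c'n_0/(z\log n)$ good seeds.

In case B, use a single good seed. The left side of (5) is at least $\lambda^2z/4$. By (6), the right side is $\lesssim(2/\Upsilon)^{2k}\lambda^2z$.

In case A, use the whole family. Then $\operatorname{tr}M\lesssim n_0V_0$, and Lemma 4 gives, w.h.p.,
$$\|M\|_F^2=\sum_{o,o'\text{ kept}}\langle f_o,f_{o'}\rangle^2\lesssim V_0\big(n_0V_0+n_0^2\Lambda^2/n\big)\lesssim n_0V_0^2 .$$
The left side of (5) is at least $c'\lambda^2n_0/(4\log n)$. By (6), the right side is $\lesssim(2/\Upsilon)^{2k}\lambda^2n_0$.

In both cases (5) holds for large $C$, and Lemma 5 completes the proof. ∎

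### A.4 Proof of Proposition 3

Choose $s\in(1,s_\gamma)$ with $r_s(\tau)\le(1+\epsilon)r_{s_\gamma}(\tau)$ for all $\tau$. Then $s/(4-2s)<\gamma$. Define $\zeta$ by $\zeta^{2-s}=n^{-1/2-2\iota}$, where $\iota>0$ is so small that $n^{2\iota}\zeta^{-s}\le n^\gamma$.

For each candidate $\tau$, run a crawl with the weights (1), $r=r_s(\tau)$, $\pi=1$ and $n_0=\lceil n^\iota\rceil$. Let $\mathcal L$ consist of the words at which $|w(u)|$ first falls below $\zeta$. Return $\tau$ if $\psi(\{f_{o,\ell}\},Y^{\tau+1}-Y^\tau)=1$ for some $o$ and $\ell$. By Lemma 5(i), w.h.p. no time without a change is returned.

Words of $\mathcal L$ have length $O(\log n)$ and weight of order $\zeta$. For every prefix $u$, the identity $\omega\sum_t|w_t|^s=1$ gives $\sum_{u':uu'\in\mathcal L}|w(u')|^s\omega^{|u'|}=1$. Consequently
$$V_0\le\zeta^{2-s},\qquad V\le\ell_*,\qquad\Lambda=O(\zeta^{1-s}),\qquad\Lambda^2/n=O(\zeta^{2-s}).$$
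The expected number of partial routes is $\lesssim n_0\zeta^{-s}=O(n^{\gamma-\iota})$. We may therefore cap each crawl at $n^\gamma/T$ seeds and partial routes.

Consider the true $\tau$. Since $\phi$ is bounded, $\sum_{o\in O}\phi_o^2\ge n_0/2$ w.h.p. By Lemma 4, given $O$,
$$\mathbb E\Big(\sum_{o\in O}\phi_o(X_o-\phi_o)\Big)^2\lesssim n_0+n_0^2n^{-1/2}.$$
So w.h.p. some $|X_o|$ is bounded below by a positive constant, and some $f=f_{o,\ell}$ has $|\langle\phi,f\rangle|\ge c/\log n$. By Markov's inequality, w.h.p. all the vectors satisfy
$$\|f\|^2\lesssim n_0\zeta^{2-s}\lesssim n^{-1/2-\iota},\qquad\|f\|_1\lesssim n_0\Lambda\lesssim n^{1/4}.$$
Thus this $f$ is regular and satisfies (5) with $h=1$. ∎

## Appendix B. Lower bound results

### B.1 General construction

Let $x_1,\dots,x_n$ be independent Rademacher variables, and let $\rho\le\min(1/2,\omega/n)$. For $i\neq j$, set
$$P^t_{ij}=\rho\ \text{ under }\mathbb P_0,\qquad P^t_{ij}=\rho(1+\lambda_tx_ix_j)\ \text{ under }\mathbb P_1,$$
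where $|\lambda_t|<1$, and $\lambda_t=0$ outside a set $\mathcal T$ of times. In this appendix $d=\omega|\mathcal T|$.

Call $x$ *admissible* if all $P^t$ lie in $\mathcal S$. This will hold w.h.p. It then suffices to show that, for every design, the laws of the observations under $\mathbb P_0$ and $\mathbb P_1$ are at total variation distance $o(1)$. We condition on the external randomness and on the snapshots outside $\mathcal T$, so the design is deterministic.

A *slot* is a pair of nodes together with a time in $\mathcal T$. At the start of each wave, declare all its nodes *seen*. Then reveal their unrevealed slots one at a time. The node being processed is the *tail* of the slot, and the other node is its *head*.

A present slot with an unseen head is a *tree link*, and the head becomes a seen child of the tail. A present slot with a seen head is a *surplus link*. The tree links form a rooted forest that grows only by adding roots and leaves. A node queried in wave $k$ has depth at most $k-1$.

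Fix $\kappa\in(0,1)$ and choose $\theta_t>0$ with $\lambda_t^2\le\kappa\theta_t$. Put $\Gamma=\log^5n$. A revealed slot $e$ at time $t$ has the following weight.

| Slot | Weight $g_e$ |
|---|---|
| tree link | $\theta_t$ |
| surplus link | $\Gamma\theta_t$ |
| absent, while its head is unseen | $\Gamma\rho\theta_t$ |
| absent, once its head is seen | $\Gamma^2\rho\theta_t$ |

Write $g(F)=\prod_{e\in F}g_e$. Let $\mathcal C$ be the final sum of $g(F)$ over all cycles $F$ of revealed slots, including cycles of length two.

### B.2 Auxiliary lemmas

The usual second moment computation fails here, because the design may decide which cycles to complete after seeing the data. We instead control all Fourier coefficients of the likelihood at once.

**Lemma 7.** If $\mathcal C\to0$ in $\mathbb P_1$-probability, then the total variation distance tends to zero.

*Proof.* Put $\xi_e=(Y_e-\rho)/(1-\rho)$, and let $\lambda_e$ be the value of $\lambda_t$ at the time of $e$. For a set $F$ of revealed slots, let $\partial F$ be its set of nodes of odd degree. For $S\subset[n]$, define at each step
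$$Z(S)=\sum_{\partial F=S}\ \prod_{e\in F}\lambda_e\xi_e,\qquad W(S)=\sum_{\partial F=S}g(F),\qquad R(S)=\frac{Z(S)^2}{W(S)},$$
with $0/0=0$. Given $x$, a slot $e$ joining $u$ and $v$ has likelihood ratio $1+\lambda_e\xi_ex_ux_v$. Hence $Z(\emptyset)$ is the likelihood ratio of the observations.

Put $q=\log^2n$ and $\Phi=\sum_SR(S)^{q/2}$. Initially $\Phi=1$. Declaring a node seen can only decrease $\Phi$.

Now reveal a slot with tail $u$ and head $v$. Let primes denote values at $S'=S\triangle\{u,v\}$, and let $+$ denote updated values. We claim that, conditionally on the past,
$$\mathbb E_0(R^+)^{q/2}\le(1+n^{-4})R^{q/2}+n^{-4}(R')^{q/2}.\tag{7}$$

Dropping the index of the slot, $Z^+=Z+\lambda\xi Z'$. If $v$ is unseen and $v\in\partial F$, then $F$ contains an absent slot with head $v$. So $g(F)$ is multiplied by at least $\Gamma$ when $v$ becomes seen. Together with the Cauchy–Schwarz inequality, this gives three cases.

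- (a) The slot is absent. Then $W^+\ge W+\Gamma\rho\theta W'$, so $R^+\le R+4\rho R'/\Gamma$.
- (b) The slot is present, and $v$ was seen or $v\notin S$. Then $W^+\ge W+\Gamma\theta W'$, so $R^+\le R+R'/\Gamma$.
- (c) The slot is present, $v$ was unseen and $v\in S$. Then $W^+\ge\Gamma W+\theta W'$, so $R^+\le R/\Gamma+\kappa R'$.

Put $c=(1-\kappa)/2$, so that $(1-c)^{q/2}\le n^{-4}$ for large $n$. If $R\le cR'$, then $R^+\le(1-c)R'$ in every case, and (7) holds.

Suppose that $R>cR'$. The absent outcome then gives $(R^+)^{q/2}\le(1+\rho/2)R^{q/2}$ and has probability $1-\rho$. So (7) holds whenever the present outcome gives $R^+\le(1-c)\max(R,R')$. This covers case (c).

In case (b), put $y=\lambda Z'/Z$. Then $y^2\le\theta W'/(cW)$, so the present outcome gives
$$R^+\le R\,\frac{(1+y)^2}{1+c\Gamma y^2}.$$
If $|y|\ge1/(4q)$, this is at most $R(1+4q)^2/(c\Gamma)\le(1-c)R$, and (7) holds again. If $|y|<1/(4q)$, we use $(1+\xi y)^q\le1+q\xi y+q^2\xi^2y^2$, together with $\mathbb E_0\xi=0$, $\mathbb E_0\xi^2\le2\rho$ and $(1+y)^q\ge1/2$. This yields
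$$\mathbb E_0\Big(\frac{R^+}R\Big)^{q/2}\le1+2\rho q^2y^2-\frac\rho2\cdot\frac{c\Gamma y^2}{1+c\Gamma y^2}\le1,$$
because $4q^2\{y^2+1/(c\Gamma)\}\le1$. This proves (7).

The map $S\mapsto S'$ is a bijection, and there are at most $n^3$ steps. Summing (7) over $S$ gives $\mathbb E_0\Phi\le(1+2n^{-4})^{n^3}\le2$ at the end. Keeping only $S=\emptyset$, we get, for each fixed $\epsilon>0$,
$$\mathbb P_1\big(Z(\emptyset)>1+\epsilon,\ W(\emptyset)\le1+\epsilon\big)\le2(1+\epsilon)^{1-q/2}\to0 .$$
Every $F$ with $\partial F=\emptyset$ is a union of cycles with no slot in common, so $W(\emptyset)\le e^{\mathcal C}$. The total variation distance equals $\mathbb E_1(1-1/Z(\emptyset))_+$, which therefore tends to zero. ∎

From now on we work under $\mathbb P_1$, given an admissible $x$. Let $Q$ be the final set of queried nodes and $m$ the final number of seen nodes. W.h.p. every node has at most $d\log^2n$ present slots, so $m\le\min(n,2Nd\log^2n)$.

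Choose $\vartheta_t\ge\theta_t$ with $\bar\vartheta=\max_t\vartheta_t$ bounded away from one, and put $d_2=\omega\sum_{t\in\mathcal T}\vartheta_t^2$. Define an $n\times n$ matrix $B$ as follows. Set $B_{vv}=1$. If $o$ is an ancestor of $v$, let $B_{vo}$ be the product of the $\vartheta_t$ along the tree path between them. All other entries are zero.

The *cell* $\mathcal D(o,k,l)$ consists of the nodes $v$ whose $k$th ancestor is $o$ and for which $2^{-l-1}<B_{vo}\le2^{-l}$. Here $k,l\ge0$ and $2^{-l}\ge n^{-2}$, so only $O(\log^2n)$ pairs $(k,l)$ occur. Taking maxima over cells, put
$$M_Q=1\vee\max4^{-l}|\mathcal D\cap Q|,\qquad M_V=\max4^{-l}|\mathcal D| .$$
Let $G_j(u,v)$ be the sum of $\prod\vartheta_t$ over the revealed open paths from $u$ to $v$ with exactly $j$ surplus links. Paths of length zero are included.

**Lemma 8.** There is a number $\Xi$ such that $y^\top G_jy'\le\Xi^j\|B^\top y\|\|B^\top y'\|$ for all $j$ and all nonnegative $y,y'$, and w.h.p.
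$$\Xi^2\lesssim\Big(\frac{d_2M_Qm}n+\bar\vartheta^2\Big)\Big(\frac{M_VNd}n+1\Big),\qquad\|B^\top\mathbf 1_Q\|^2\lesssim NM_Q,\qquad\|B^\top\mathbf 1\|^2\lesssim n+mM_V .$$

*Proof.* Let $E_1$ and $E_2$ have one column for each surplus link. In $E_1$ this column has $\vartheta_t$ at the tail, and in $E_2$ it has $1$ at the head. Put $E=E_1E_2^\top+E_2E_1^\top$.

A tree path passes through the lowest common ancestor of its ends. Hence $G_j\le BB^\top(EBB^\top)^j$ entrywise, and we may take $\Xi=2\|B^\top E_1\|\|B^\top E_2\|$.

Split $B$ according to $(k,l)$, leaving a remainder of norm at most $1/n$. For fixed $(k,l)$ the cells are disjoint. So for any matrix $A$ with at most one nonzero entry per column,
$$\|B^\top A\|^2\lesssim\max_{\mathcal D}4^{-l}\sum_{v\in\mathcal D}\sum_eA_{ve}^2.\tag{8}$$
The remainder is absorbed by the cells with $k=0$, for which the maximum equals $\|A\|^2$. Taking for $A$ the coordinate inclusions of $Q$ and of the seen nodes gives the last two bounds, since unseen nodes contribute at most $n$.

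Both ends of a surplus link are seen before it is revealed, so their cells are already determined. Each slot is revealed once and is present with probability at most $2\omega/n$. By Lemma 10(i) and a union bound, w.h.p. every cell satisfies
$$\sum_{\text{surplus, tail in }\mathcal D}\vartheta_t^2\le\frac{4|\mathcal D\cap Q|\,m\,d_2}n+5\bar\vartheta^2\log n,\qquad\sum_{\text{surplus, head in }\mathcal D}1\le\frac{4|\mathcal D|Nd}n+5\log n .$$
Applying (8) to $E_1$ and $E_2$ gives the bound on $\Xi$. ∎

Let $G(u,v)$ be the sum of $g(p)$ over all revealed open paths $p$ from $u$ to $v$.

**Lemma 9.** Suppose that w.h.p. $y^\top Gy'\le\chi\|B^\top y\|\|B^\top y'\|$ for all nonnegative $y,y'$, and
$$\mathcal Z:=\Gamma^2\chi\,\frac{\sqrt{dd_2}}n\,\|B^\top\mathbf 1_Q\|\,\|B^\top\mathbf 1\|\le\frac1{\log n}.$$
Then $\mathcal C\to0$ in probability.

*Proof.* Put $b=\rho\sum_{t\in\mathcal T}\theta_t$, so that $b\le\sqrt{dd_2}/n$.

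A cycle of present slots is closed by a surplus link with tail in $Q$. The total weight of these cycles has compensator at most $2\Gamma b\,\mathbf 1_Q^\top G\mathbf 1\le2\mathcal Z$. It tends to zero by Lemma 10(ii).

Every absent slot has an end in $Q$. So the cycles with exactly $j\ge1$ absent slots have total weight at most
$$\operatorname{tr}\big[\{\Gamma^2b\,G(\mathbf 1_Q\mathbf 1^\top+\mathbf 1\mathbf 1_Q^\top)\}^j\big]\le(2\mathcal Z)^j .$$
Summing over $j$ completes the proof. ∎

### B.3 Proof of the lower bound in Theorem 1

Let $\mathcal T$ be the shorter side of $\tau$. Put $\rho=\omega/(2n)$ and $\Upsilon=\log^Cn$, and let $\lambda_t=\lambda=\varphi/(\omega\Upsilon)$ on $\mathcal T$. Every $x$ is admissible, and
$$\|\Delta\|=\rho\lambda(n-1)\ge\varphi/(4\Upsilon).$$
Take $\kappa=1/2$ and $\vartheta_t=\theta_t=\theta=2\lambda^2$. Define
$$M_*=\max_{1\le k\le K}(\theta\log n)^{2k}\,d\min(N,d^{k-1}).$$

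Queried nodes have depth at most $K-1$, only queried nodes have children, and w.h.p. no node has more than $d\log^2n$ children. Therefore $d_2M_Q\le4M_*$ and $M_V\le4(1+M_*)$. Since $\lambda\le\delta_k/\Upsilon$ for every $k\le K$,
$$\frac{M_*Nd}n=\max_{k\le K}\Big(\frac{\theta\log n}{\delta_k^2}\Big)^{2k}\lesssim\Upsilon^{-4}.$$
We also have $m\le n$, $m\lesssim Nd$ and $\theta^2\le\min(M_*,4\Upsilon^{-4})$. Lemma 8 then gives
$$\Xi^2\lesssim\Big(\frac{M_*m}n+\theta^2\Big)\Big(\frac{Nd}n+1\Big)\lesssim\Upsilon^{-4}.$$
For large $C$ this means $\Gamma\Xi\le1/2$. As $G=\sum_j\Gamma^jG_j$, we may take $\chi=2$ in Lemma 9. Finally,
$$\mathcal Z^2\lesssim\frac{Nd\,d_2M_Q}n\Big(1+\frac{mM_V}n\Big)\lesssim\Upsilon^{-4}.$$
By Lemmas 9 and 7, the two errors of any test sum to at least $1-o(1)$. Increasing $C$ absorbs the factor $4$. ∎

### B.4 Proof of the lower bound in Theorem 2

*Step 1. The prior.* Fix $s\in(s_\gamma,4/3)$ and $\omega_0\in(0,\omega)$. Take the weights (1) with $r=r_s(\tau)$. Put
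$$\mathcal T=[T],\qquad\rho=\omega_0/n,\qquad\lambda_t=\operatorname{sign}(w_t)|w_t|^{s-1}.$$
Since $\sum_ix_i=o(n)$ w.h.p., $x$ is admissible w.h.p. We have $\lambda_T-\lambda_1=r/\omega$, so $\|\Delta\|\to r\omega_0/\omega$. This can be made arbitrarily close to $r_{s_\gamma}(\tau)$.

Put $a_t=|w_t|^s$, so that $\omega\sum_ta_t=1$. The *mass* of a path is the product of its $a_t$. We have $\lambda_t^2=a_t^{\sigma}$ with $\sigma=2(s-1)/s<1/2$, and the condition $s>s_\gamma$ reads $\gamma(2-2\sigma)<1$.

Choose $0<\sigma_2<\sigma_1<\sigma$ with $\gamma(2-2\sigma_2)<1$. Set $\theta_t=a_t^{\sigma_1}$, $\vartheta_t=a_t^{\sigma_2}$ and $\kappa=\max_ta_t^{\sigma-\sigma_1}$.

*Step 2. Sizes of cells.* For a node $o$, let $A_k$ be the total mass of the tree paths descending $k$ levels from $o$. The compensator of $A_k$ is at most $A_{k-1}\,\omega\sum_ta_t=A_{k-1}$. Apply Lemma 10(i) with $\delta=1/\log n$. W.h.p., for all $o$ and all $k=O(\log n)$,
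$$A_k\le(1+\delta)A_{k-1}+5\log^2n,\qquad\text{and hence}\qquad A_k=O(\log^3n).\tag{9}$$
It follows that $|\mathcal D(o,k,l)|\lesssim\min(N,2^{l/\sigma_2})$, and so $M_Q\le M_V\lesssim N^{1-2\sigma_2}$. By Lemma 8,
$$\Xi\lesssim1,\qquad\mathcal Z^2\lesssim\chi^2N^{2-2\sigma_2}/n .$$
The last ratio is a negative power of $n$. It remains to show that we may take $\chi\lesssim1$.

*Step 3. Paths with many surplus links have small mass.* Put $c=(1-\gamma)/4$. Let $N_j$ count the oriented revealed open paths between seen nodes that have exactly $j$ surplus links and mass at least $n^{-c}$. By (9), at most $n^{c+o(1)}$ tree paths of such mass start from any node. In particular $N_0\le n^{\gamma+c+o(1)}$.

For $j\ge1$, remove the tree segments at both ends of a path. This reduces the count by a factor of at most $n^{2c+o(1)}$. The shortened path is complete as soon as all its surplus links are revealed, because a tree path between seen nodes is already revealed. Its last revealed link joins two earlier paths with $j_1+j_2=j-1$ surplus links.

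The number of shortened paths therefore has compensator $O(1/n)\sum_{j_1+j_2=j-1}N_{j_1}N_{j_2}$. Lemma 10(ii) and induction give, for each fixed $j$, w.h.p.
$$N_j\le n^{(j+1)(\gamma+c)+j(2c-1)+o(1)}=n^{\gamma+c-jc+o(1)}.$$
So $N_{j_0}=0$ for $j_0=\lceil2/c\rceil$. Cutting a path into pieces, we see that any revealed open path with $j$ surplus links has mass at most $n^{-c\lfloor j/j_0\rfloor}$.

*Step 4. Conclusion.* By Step 3, entrywise,
$$G\le\sum_j\Gamma^jn^{-c(\sigma_1-\sigma_2)\lfloor j/j_0\rfloor}G_j .$$
We may therefore take $\chi=\sum_j(\Gamma\Xi)^jn^{-c(\sigma_1-\sigma_2)\lfloor j/j_0\rfloor}\lesssim1$. Lemmas 9 and 7 complete the proof. ∎

## Appendix C. Auxiliary results

We use two published inequalities.

*Bonami (1970).* If $U$ is a polynomial of degree at most two in independent Rademacher variables, then $\|U\|_{L^q}\le(q-1)\|U\|_{L^2}$ for $q\ge2$.

*Matrix Bernstein inequality (Tropp, 2012, Theorem 1.4).* Let $\mathsf X_j$ be independent centered symmetric $m\times m$ matrices with $\|\mathsf X_j\|\le b$ and $\|\sum_j\mathbb E\mathsf X_j^2\|\le v$. Then
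$$\mathbb P\Big(\Big\|\sum_j\mathsf X_j\Big\|\ge x\Big)\le2m\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

The following standard lemma is included for completeness.

**Lemma 10.** Let $X$ be a finite sum of nonnegative adapted increments. Let $\bar X$ be its compensator, the sum of their conditional means.

(i) If the increments are at most $1$ and $0<\delta\le1$, then $\mathbb P\big(X>(1+\delta)\bar X+x/\delta\big)\le e^{-x}$.

(ii) For $a,b>0$, we have $\mathbb P(X>a,\ \bar X\le b)\le b/a$.

*Proof.* For (i), the process $\exp\{\delta X-(e^\delta-1)\bar X\}$ is a supermartingale, and $e^\delta-1\le\delta+\delta^2$. For (ii), stop just before the compensator exceeds $b$, which is possible because it is predictable, and apply Markov's inequality. ∎
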